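\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}^{d\times d}}
\newcommand{\Exp}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\vhat}{\widehat{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{obs}{Observation}[section]

\title{\Large\bf Revealing the Overlaps: A Short Proof of the\\
$\Omega(\log d)$ Lower Bound for Eigenvector Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
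\maketitle

\begin{abstract}
We give a short proof of the query lower bound of Simchowitz, El Alaoui and Recht for rank-one principal component analysis (PCA). Their theorem provides a distribution on symmetric $d\times d$ matrices with eigenratio at most $\gamma$ on which $T$ adaptive matrix-vector products find an approximate top eigenvector with probability at most $C\exp\{-cd(c\gamma)^{2T}\}$. We recover this bound over its whole parameter range, with explicit constants. The proof plants a Gaussian spike in a Wigner matrix and reveals the inner product of each query with the spike. Every observation then becomes a linear measurement of one Gaussian vector, and the inner products obey an exact recursion driven by $\calN(0,1/d)$ noise. The lower bound follows from the triangle inequality. No likelihood ratio, divergence, or reduction to Krylov methods is needed.
\end{abstract}

\section{Introduction}

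Gradient methods minimize a well-conditioned convex function in a number of steps that does not depend on the dimension. For non-convex objectives with strict saddles they do almost as well, losing only logarithmic factors in the dimension~\cite{jin}. Simchowitz, El Alaoui and Recht~\cite{ser17} showed that some such loss is unavoidable. Already for rank-one PCA, the maximization of $\ip{v}{Mv}$ over the unit sphere of $\R^d$, every randomized algorithm needs $\Omega(\log d)$ products with $M$, even when the eigengap is a constant.

For the power method the reason is plain. A random start has overlap about $d^{-1/2}$ with the top eigenvector, and on a typical instance each step multiplies the overlap by a bounded factor. The known arguments for general algorithms are less direct: they compare likelihoods, or they first simulate the algorithm by a Krylov method. This suggests a question.
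\begin{quote}
Does the overlap of an arbitrary adaptive algorithm satisfy an explicit recursion, from which the lower bound can simply be read off?
\end{quote}
We show that it does (Lemma~\ref{lem:recursion}). This gives a short, self-contained proof of the main theorem of~\cite{ser17}, including its exponentially small success probability and its dependence on the eigenratio (Theorem~\ref{thm:main}).

\subsection{Proof Techniques}

As in~\cite{ser17}, the hard instance is $M=\lambda\theta\theta^\top+W$ with $W$ a Gaussian Wigner matrix, and we track the overlaps $a_i=\ip{v_i}{\theta}$ of orthonormal queries $v_i$. We take $\theta$ to be Gaussian rather than uniform on the sphere. The response
\[
Mv_i=\lambda a_i\theta+Wv_i
\]
is nonlinear in the Gaussian pair $(\theta,W)$ only because of the scalar $a_i$, which is itself linear in $\theta$. If we reveal $a_i$ first and $Mv_i$ second, both are linear measurements. Any direction that the measurements annihilate therefore still carries fresh Gaussian noise.

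The first round shows which direction to use. Let $\theta'$ and $g$ be the components of $\theta$ and $Wv_1$ orthogonal to $v_1$. They are independent Gaussian vectors with the same law. The response discloses $\lambda a_1\theta'+g$, and given $a_1$ this is independent of $\theta'-\lambda a_1g$. So, however $v_2$ is chosen, $a_2$ equals $\lambda a_1\ip{v_2}{g}$ plus fresh noise. In general, with $\theta_k$ the projection of $\theta$ onto the span of the first $k$ queries,
\begin{equation}\label{eq:recursion}
a_{k+1}=\lambda\ip{v_{k+1}}{W\theta_k}+\sqrt{1+\lambda^2\|\theta_k\|^2}\;\xi_k,
\qquad \xi_k\sim\calN(0,1/d).
\end{equation}
Since $\|W\|=O(1)$, the norm $\|\theta_k\|$ starts at about $d^{-1/2}$ and grows by a factor $O(\lambda)$ per query.

\subsection{Related Work}

\textbf{Likelihood Ratio Arguments.}
The closest work is~\cite{ser17}. We take from it the deformed Wigner instance, the reduction to estimating the spike, the orthogonalization of the queries, and the plan of bounding each overlap by the earlier ones, which it traces to Price and Woodruff~\cite{pw}. Its proof begins with a Gaussian conditioning lemma. It then computes likelihood ratios against an unspiked model, truncates them to events depending on the spike, bounds their second moments by backward induction, and combines spherical concentration with an extension of the Bayes risk bounds of Chen et al.~\cite{cgz}. Cauchy--Schwarz can replace that last extension, but the other steps remain. We keep only a conditioning lemma: applied to $(\theta,W)$ instead of $W$, it yields~\eqref{eq:recursion} directly. The likelihood method was later extended to small gaps and higher rank~\cite{ser18}, and to general linear measurements by Kacham and Woodruff~\cite{kw}, who also use Gaussian spikes.

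\medskip\noindent\textbf{Reductions to Block Krylov Methods.}
Chewi et al.~\cite{chewi} showed that block Krylov methods simulate adaptive algorithms on rotationally invariant inputs. Bakshi and Narayanan~\cite{bn} used this to prove an $\Omega(\log d/\sqrt{\epsilon})$ bound for spectral rank-one approximation with constant success probability. The reduction has since been refined; see~\cite{dem,angle} and the references there. For eigenvectors, this route uses a simulation theorem, an extremal bound for polynomials, and an estimate that excludes cancellation between starting vectors. Our proof uses none of these.

\medskip\noindent\textbf{Gaussian Conditioning.}
It is classical that adaptive linear measurements leave the unmeasured part of a Gaussian vector Gaussian. This fact underlies conditionally Gaussian filtering~\cite{ls} and the conditioning technique of Bolthausen~\cite{bolthausen} and Bayati and Montanari~\cite{bm}. Braverman et al.~\cite{bhsw} obtain concise query lower bounds by conditioning a Wishart matrix, and Zhang et al.~\cite{zhang} bound posterior overlaps in a rectangular version of that model. Those arguments concern small gaps, and do not give growth in $d$ at a fixed eigenratio. To our knowledge, the linearization of the spiked model by revealing the overlaps, and the resulting identity~\eqref{eq:recursion}, are new.

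\section{Statement of Main Results}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\Sym$ for the real symmetric matrices, and $\lambda_1(M)\ge\dots\ge\lambda_d(M)$ for the eigenvalues of $M\in\Sym$. The input class and the model are those of~\cite{ser17}.

\begin{defn}[Eigenratio]
For $\gamma\in(0,1)$, the class $\calM_\gamma$ consists of all $M\in\Sym$ such that $\lambda_1(M)=\|M\|>0$ and $|\lambda_j(M)|\le\gamma\lambda_1(M)$ for every $j\ge2$.
\end{defn}

\begin{defn}[Query Model]
A \emph{$T$-query algorithm} chooses $v_1,\dots,v_T\in\R^d$ in turn, receives $Mv_i$ after choosing $v_i$, and outputs a unit vector $\vhat$. Each query, and the output, is a measurable function of the earlier responses and of a random seed independent of the input.
\end{defn}

\begin{thm}[Main Theorem]\label{thm:main}
For every $d\ge1$ and $\gamma\in(0,1)$ there is a distribution $\calD$ on $\calM_\gamma$ such that, for every $\epsilon\in[0,1-\gamma)$, every $T\ge0$ and every $T$-query algorithm,
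\begin{equation}\label{eq:main}
\Pr\big[\ip{\vhat}{M\vhat}\ge(1-\epsilon)\|M\|\big]
\le 8\exp\Big\{-\frac d4\,(1-\gamma-\epsilon)\Big(\frac{\gamma}{312}\Big)^{2T}\Big\}.
\end{equation}
The probability is over $M\sim\calD$ and the seed.
\end{thm}

\noindent Solving~\eqref{eq:main} for $T$ gives the worst-case bound.

\begin{cor}
Let $\epsilon\in[0,1-\gamma)$. If a $T$-query algorithm achieves $\ip{\vhat}{M\vhat}\ge(1-\epsilon)\|M\|$ with probability at least $p>0$ on every $M\in\calM_\gamma$, then
\[
T\ge\frac{1}{2\log(312/\gamma)}\,\log\frac{d(1-\gamma-\epsilon)}{4\log(8/p)}.
\]
\end{cor}

Theorem~\ref{thm:main} contains both forms of the main theorem of~\cite{ser17}. The first form (Theorem~2.1 there) is the bound $c_1\exp\{-c_2d(\gamma/\gamma_0)^{2T}\}$ for $\epsilon\le\epsilon_0$ and $d\ge d_0$. Applying Theorem~\ref{thm:main} to $\calM_{\gamma/2}\subseteq\calM_\gamma$ gives this for every $\gamma\in(0,1)$, with $c_1=8$, $c_2=1/16$, $\epsilon_0=1/4$, $d_0=1$ and $\gamma_0=624$.\footnote{In both forms $\gamma<1$ is implicit in the definition of $\calM_\gamma$. The constant $\gamma_0$ cannot be less than $1$, as the case $\gamma=\gamma_0$, $T=d$ shows.}

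The detailed form (Theorem~3.3 there) is the bound $12\exp\{-\frac d4F^2(c\gamma)^{2T}\}$ for all $\epsilon\in(0,1-\gamma)$, where $c$ is an absolute constant and $F$ is the root in $(0,1)$ of
\[
(1-\gamma)F^2+2\gamma F=1-\gamma-\epsilon.
\]
The left side is at least $F^2$, so~\eqref{eq:main} implies this bound with $c=1/312$.

\section{Reduction to Estimation}

\begin{defn}[Deformed Wigner Model with a Gaussian Spike]\label{def:model}
Let $\theta\sim\calN(0,I_d/d)$, and let $G$ be an independent $d\times d$ matrix of i.i.d.\ standard normal entries. For $\lambda\ge1$, set
\[
W=\frac{G+G^\top}{\sqrt{2d}},\qquad M=\lambda\theta\theta^\top+W.
\]
\end{defn}

The entries $W_{ij}$, $i\le j$, are independent, with variance $1/d$ off the diagonal and $2/d$ on it. Our main estimate, proved in Section~\ref{sec:estimation}, says that the spike is hard to find.

\begin{prop}[Main Estimation Result]\label{prop:estimation}
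In the model of Definition~\ref{def:model}, every $T$-query algorithm satisfies, for all $t\in(0,1]$,
\[
\Pr\big[\,|\ip{\vhat}{\theta}|\ge t\ \text{ and }\ \|W\|\le6\,\big]
\le2\exp\Big\{-\frac{dt^2}{2(13\lambda)^{2T}}\Big\}.
\]
\end{prop}

On the other hand, a nearly optimal vector must correlate with the spike. The routine verification is in Appendix~\ref{app:reduction}.

\begin{prop}\label{prop:reduction}
Let $d\ge8$, $\gamma\in(0,1)$ and $\lambda=24/\gamma$. The event $\calE=\{\|\theta\|^2\ge1/2,\ \|W\|\le6\}$ has probability at least $1/4$. On $\calE$ we have $M\in\calM_\gamma$, and for every $\epsilon\in[0,1-\gamma)$ and every unit vector $v$,
\[
\ip{v}{Mv}\ge(1-\epsilon)\|M\|\quad\Longrightarrow\quad\ip{v}{\theta}^2\ge\frac{1-\gamma-\epsilon}{2}.
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $d<8$, the right side of~\eqref{eq:main} exceeds $8e^{-2}>1$, and any $\calD$ will do. Otherwise take $\lambda=24/\gamma$ and let $\calD$ be the law of $M$ given $\calE$. Put $t=\sqrt{(1-\gamma-\epsilon)/2}$. By Proposition~\ref{prop:reduction}, the success probability under $\calD$ is at most
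\[
\Pr\big[\,|\ip{\vhat}{\theta}|\ge t\ \big|\ \calE\,\big]
\le4\,\Pr\big[\,|\ip{\vhat}{\theta}|\ge t\ \text{ and }\ \|W\|\le6\,\big].
\]
Now apply Proposition~\ref{prop:estimation}, noting that $13\lambda=312/\gamma$.
\end{proof}

\subsection{Conditioning on Adaptive Measurements}

It remains to prove Proposition~\ref{prop:estimation}, so from now on $(\theta,W)$ has its unconditioned Gaussian law. We may assume $T<d$, since otherwise the claimed bound exceeds $1$. We also make the usual normalization of the algorithm.

\begin{obs}\label{obs:wlog}
We may assume that there are orthonormal vectors $v_1,\dots,v_{T+1}$ whose span contains $\vhat$, such that each $v_{k+1}$ is a deterministic function of $Mv_1,\dots,Mv_k$.
\end{obs}

Indeed, it suffices to prove the bound for each fixed seed. Treat $\vhat$ as query number $T+1$, and apply Gram--Schmidt to the queries as they arrive. If a query lies in the span of the vectors already constructed, use instead the first standard basis vector outside that span. The responses to the original queries are recovered by linearity.

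Adaptivity enters the proof only through the following standard fact, proved in Appendix~\ref{app:conditioning}.

\begin{lem}[Gaussian Conditioning]\label{lem:conditioning}
Let $X\sim\calN(0,\sigma^2I)$ in a finite-dimensional Euclidean space $H$. For $i=1,\dots,n$ let $Y_i=L_iX$, where the linear map $L_i:H\to\R^{m_i}$ is a measurable function of $Y_1,\dots,Y_{i-1}$. Let $Q_n$ be the orthogonal projection onto $\bigcap_{i\le n}\ker L_i$. Then, conditionally on $Y_1,\dots,Y_n$, we have $Q_nX\sim\calN(0,\sigma^2Q_n)$.
\end{lem}

\section{A Lower Bound on Estimation}\label{sec:estimation}

With $v_1,\dots,v_{T+1}$ as in Observation~\ref{obs:wlog}, define
\[
a_i=\ip{v_i}{\theta},\qquad\theta_k=\sum_{i\le k}a_iv_i,\qquad r_k=\|\theta_k\|.
\]
Thus $r_0=0$ and $|\ip{\vhat}{\theta}|\le r_{T+1}$. We first establish the recursion~\eqref{eq:recursion}.

\begin{lem}[Overlap Recursion]\label{lem:recursion}
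For $0\le k\le T$,
\[
\xi_k:=\frac{a_{k+1}-\lambda\ip{v_{k+1}}{W\theta_k}}{\sqrt{1+\lambda^2r_k^2}}\ \sim\ \calN(0,1/d).
\]
\end{lem}

\begin{proof}
Give $H=\R^d\times\Sym$ the inner product $\ip{(x,A)}{(y,B)}=\ip xy+\frac12\tr(AB)$. The pair $X=(\theta,W)$ has density proportional to $\exp\{-\frac d2\|x\|^2-\frac d4\tr A^2\}$, so $X\sim\calN(0,I/d)$ in $H$. In each round $i=1,\dots,k$, measure $X$ with the two linear maps
\begin{equation}\label{eq:maps}
(x,A)\mapsto\ip{v_i}{x}\qquad\text{and then}\qquad(x,A)\mapsto\lambda a_ix+Av_i.
\end{equation}
The first returns $a_i$ and the second returns $Mv_i$. Each map is determined by the outcomes that precede it, so Lemma~\ref{lem:conditioning} applies.

Condition on these $2k$ outcomes. They determine $v:=v_{k+1}$ and $\theta_k$, and hence the vector
\[
h=\big(v,\ -\lambda(v\theta_k^\top+\theta_kv^\top)\big)\in H.
\]
For $i\le k$ we have $\ip{v}{v_i}=0$ and $\ip{\theta_k}{v_i}=a_i$. So the first map in~\eqref{eq:maps} sends $h$ to $0$, and the second sends it to $\lambda a_iv-\lambda a_iv=0$. Thus $h=Q_{2k}h$, and Lemma~\ref{lem:conditioning} shows that $\ip hX/\sqrt{\ip hh}$ has law $\calN(0,1/d)$, conditionally and therefore also unconditionally. Finally, using $v\perp\theta_k$,
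\[
\ip hX=a_{k+1}-\lambda\ip{v}{W\theta_k},\qquad\ip hh=1+\lambda^2r_k^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:estimation}]
Put $s=t/(9\lambda)^T\le1$. Suppose that $\|W\|\le6$ and that $|\xi_k|<s$ for all $0\le k\le T$. By the definition of $\xi_k$, and since $\lambda\ge1$,
\[
r_{k+1}\le r_k+|a_{k+1}|<r_k+6\lambda r_k+(1+\lambda r_k)s\le8\lambda r_k+s.
\]
Starting from $r_0=0$, induction gives $r_{k+1}<(9\lambda)^ks$. In particular $|\ip{\vhat}{\theta}|\le r_{T+1}<t$.

The event in the proposition therefore forces $|\xi_k|\ge s$ for some $k$. By Lemma~\ref{lem:recursion} and a union bound, its probability $p$ is at most $2(T+1)e^{-ds^2/2}$. To absorb the factor $T+1$, use $p\le1$ and $T+1\le2^T$:
\[
p\le p^{1/(T+1)}\le2\exp\Big\{-\frac{ds^2}{2\cdot2^T}\Big\}
\le2\exp\Big\{-\frac{dt^2}{2(13\lambda)^{2T}}\Big\},
\]
where the last step holds because $2\cdot9^2\le13^2$.
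\end{proof}

\section{Conclusion}

Once the overlaps are revealed, querying a Wigner matrix with a Gaussian spike is a linear Gaussian experiment, and the main theorem of~\cite{ser17} follows from exhibiting one vector in the kernel of the measurements. We have not optimized the constants, nor treated the separate theorem of~\cite{ser17} on testing the operator norm. It would be interesting to know whether a matrix version of~\eqref{eq:recursion} gives an equally short proof of the higher-rank bounds of~\cite{ser18}.

\appendix

\section{Proof of Proposition~\ref{prop:reduction}}\label{app:reduction}

We use one fact about random matrices: a $d\times d$ matrix $G$ of i.i.d.\ standard normal entries satisfies $\Exp\|G\|\le2\sqrt d$ \cite[Theorem~5.32]{vershynin}. Hence $\Exp\|W\|\le2\sqrt2<3$, and Markov's inequality gives $\Pr[\|W\|\le6]\ge1/2$. The variable $\|\theta\|^2$ has mean $1$ and variance $2/d\le1/4$, so the one-sided Chebyshev inequality gives $\Pr[\|\theta\|^2\ge1/2]\ge1/2$. By independence, $\Pr[\calE]\ge1/4$.

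On $\calE$, Weyl's inequality puts each eigenvalue of $M$ within $6$ of the corresponding eigenvalue of $\lambda\theta\theta^\top$. So $\lambda_1(M)\ge\lambda/2-6\ge6/\gamma$ and $|\lambda_j(M)|\le6$ for $j\ge2$, which shows that $M\in\calM_\gamma$. If moreover $\ip{v}{Mv}\ge(1-\epsilon)\|M\|$, then
\[
\lambda\ip{v}{\theta}^2=\ip{v}{Mv}-\ip{v}{Wv}
\ge(1-\epsilon)\Big(\frac\lambda2-6\Big)-6
\ge(1-\epsilon)\frac\lambda2-12=\frac\lambda2(1-\gamma-\epsilon).
\]
Dividing by $\lambda$ completes the proof.\qed

\section{Proof of Lemma~\ref{lem:conditioning}}\label{app:conditioning}

We use induction on $n$. The case $n=0$, where $Q_0=I$, is the hypothesis. For $n\ge1$, condition on $Y_1,\dots,Y_{n-1}$. This fixes $L_n$, $Q_{n-1}$ and $Q_n$. It also fixes $(I-Q_{n-1})X$, which is the least-norm solution of the equations $L_ix=Y_i$, $i<n$. Therefore $Y_n$ is a constant plus $L_nX'$, where $X'=Q_{n-1}X$ has law $\calN(0,\sigma^2Q_{n-1})$ by the inductive hypothesis.

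The range of $Q_n$ lies in that of $Q_{n-1}$, so $Q_nX=Q_nX'$ has law $\calN(0,\sigma^2Q_n)$. It is jointly Gaussian with $L_nX'$, and their cross-covariance is $\sigma^2L_nQ_{n-1}Q_n=\sigma^2L_nQ_n=0$. The two are thus independent, and conditioning further on $Y_n$ does not change the law of $Q_nX$.\qed

\end{document}
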